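\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tP}{\widetilde{P}}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\rank}{rank}

\title{Quantum eigenprojection without a gap\\ for randomly perturbed matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known quantum algorithms for the invariant subspaces of a non-normal matrix need a spectral gap and a conditioning bound. When the boundary of the target region crosses the bulk of the spectrum, their cost is exponential in the number of qubits.

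We show that both assumptions can be dropped if the matrix is slightly perturbed at random and the error is averaged over input states. Let $A$ be any $N\times N$ matrix with $\norm{A}\le1$, and let $B$ be an essentially Gaussian perturbation with $\norm{B-A}\le\sigma$. For a region bounded by a fixed number of segments and circular arcs, we block encode the orthogonal projector onto the corresponding invariant subspace of $B$ with mean squared error $\eps$. This takes $\tO((\sigma\eps)^{-3})$ queries, independent of $N$. We obtain the oblique projector on a subspace of expected codimension at most $\eps N$, with normalization factor $\tO((\sigma\eps)^{-1})$ and $\tO((\sigma\eps)^{-2})$ queries.

The key step is a dimension-free form of pseudospectral shattering: on a single subspace of almost full dimension, the resolvent of $B$ is analytic and bounded near the entire contour. The proof uses only two counting estimates, and the costs are optimal up to logarithms for the class of random matrices that satisfy them. Without the perturbation, $2^{\Omega(N)}$ queries are needed. With the perturbation but a worst-case input state, $\Omega(\sqrt N)$ queries are needed.

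As applications, we obtain a measurement in a block Schur basis of $B$, which is an average-case analogue of phase estimation for arbitrary matrices, and we prepare states in large invariant subspaces without a guiding state. A pseudorandom perturbation makes the gate count of both polynomial in $\log N$ and the inverse accuracy parameters.
\end{abstract}

\tableofcontents

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}

Phase estimation lets a quantum computer measure any Hermitian matrix~\cite{Kitaev}, and it needs no spectral gap to do so. To split the spectrum at a threshold, one shifts the matrix by a random scalar of size $\sigma$ and resolves the eigenvalues to precision $\sigma\eps$. The input state is then misclassified with probability $O(\eps)$. With the quantum singular value transformation (QSVT)~\cite{GSLW} this takes $\tO(1/(\sigma\eps))$ queries, whatever the matrix and whatever its dimension.

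To our knowledge, nothing comparable is available for non-normal matrices. Analytic functions can be applied by several methods~\cite{LowSu,JiangAn,LCHM}, and pseudospectra can be probed through singular values~\cite{YLWL}. Splitting a complex spectrum calls for the Riesz projector $\Pi$, the integral of the resolvent around the target region. This projector underlies recent solvers for matrix equations~\cite{RZL,WangLiu,WWLLJ}. Dalzell and Su~\cite{DS} block encode it with normalization factor $O(c\norm{\Pi})$ using $\tO(c\norm{\Pi}/\delta)$ queries, where $\delta$ is a gap and $c$ is a spectral-set constant. All these constructions of $\Pi$ need the resolvent to be bounded on the boundary of the region. Dalzell and Su ask whether the cost could instead depend only on the geometry of the region, as it does for Hermitian matrices.

Classical numerical analysis removes such assumptions by adding noise. A small Gaussian perturbation makes any matrix well conditioned and shatters its pseudospectrum~\cite{BKMS,BGKS}. One then solves the perturbed problem, which is the usual notion of backward error. But the resulting gaps and condition numbers are polynomial in the dimension $N$, and hence exponential in the number of qubits. This loss is unavoidable for bounds on the norm of the resolvent. If $N$ eigenvalues are spread evenly over a disk, any curve through the disk comes within $O(N^{-1/2})$ of one of them.

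In this work we show that the contour may nevertheless be run straight through the spectrum, at a cost independent of $N$. Let $A$ be any matrix with $\norm{A}\le1$, and let $B=A+E_\sigma$, where $E_\sigma$ is the random perturbation of norm at most $\sigma$ defined in~\eqref{eq:noise}. Fix a region bounded by $O(1)$ segments and circular arcs. Let $P$ be the orthogonal projector onto the exact invariant subspace of $B$ for the eigenvalues in the region. We block encode, with normalization factor one, a matrix $\tP$ such that
\begin{equation}
\label{eq:main}
 \frac1N\,\Ex\norm{\tP-P}_F^2\le\eps,
 \qquad\text{using }\ \tO\bigl((\sigma\eps)^{-3}\bigr)\ \text{ queries to }A .
\end{equation}
The left-hand side is the mean squared error on a random input state. We also block encode a matrix that approximates the oblique projector $\Pi$ of $B$ on a subspace of expected codimension at most $\eps N$. This has normalization factor $\tO((\sigma\eps)^{-1})$ and uses $\tO((\sigma\eps)^{-2})$ queries. Both statements are in Corollary~\ref{cor:main}, and $\tO$ never hides a dependence on $N$. A pseudorandom perturbation gives~\eqref{eq:main} with $\poly(\log N,1/\sigma,1/\eps)$ gates (Theorem~\ref{thm:gates}).

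Neither relaxation can be removed (Theorem~\ref{thm:necessary}). For the unperturbed matrix, \eqref{eq:main} requires $2^{\Omega(N)}$ queries in the worst case. For the perturbed matrix and a worst-case input state, $\Omega(\sqrt N)$ queries are required, in contrast to the Hermitian case. So the question of~\cite{DS} has a positive answer for arbitrary matrices when both relaxations are made, and a negative answer when either is dropped.

Our main technical result (Theorem~\ref{thm:shatter}) is that the resolvent of $B$ is analytic and bounded by $O((\sigma\eps)^{-2})$ near the whole contour, once it is restricted to one subspace of expected codimension at most $\eps N$. On that subspace the integral behaves as if there were a gap. We then use the two-sided block preconditioning of Dalzell and Su. The circuit is theirs, with different quadrature nodes. We show that it works even though the matrix it inverts violates the usual promise on the condition number.

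The idea that noise gives meaning to a Riesz integral through the spectrum is due to Haagerup and Schultz~\cite{HS}, who used it to construct invariant subspaces in $\mathrm{II}_1$ factors. They add an unbounded, freely independent perturbation and integrate in noncommutative $L^p$ with $1/2<p<2/3$. Theorem~\ref{thm:shatter} is a finite-dimensional counterpart with a different proof. It allows bounded noise and yields exponentially convergent quadrature. Gaussian regularization of the eigenvalue distribution goes back to \'Sniady~\cite{Sniady}.

We give two applications. The first is a coherent measurement that returns the approximate location of a complex eigenvalue of $B$ and projects onto the matching block of a Schur decomposition, with small average error. The second prepares the maximally mixed state on an invariant subspace of $B$, at a cost polynomial in the inverse of its relative dimension.

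%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Resolvent integral through the spectrum}
\label{sec:setup}

A unitary \emph{block encodes} $Y$ with normalization factor $\alpha$ if its top-left block is $Y/\alpha$. Inverse and controlled calls count as queries. The input $A$ is given with normalization factor one.

Throughout, $\Gamma$ is a positively oriented, piecewise smooth Jordan curve in the disk $\abs{z}\le5$. Its interior is $\Omega$, and $\ell\ge1$ is an upper bound on its length. Our matrices have norm at most two, so a half-plane can be replaced by its intersection with the square $[-3,3]^2$. For a matrix $B$ with no eigenvalue on $\Gamma$ and a function $f$ analytic near $\overline\Omega$, put
\begin{equation}
 R(z)=(zI-B)^{-1},\qquad
 f_\Gamma(B)=\frac1{2\pi\mathrm i}\int_\Gamma f(z)R(z)\,\mathrm dz .
\end{equation}
This applies to $B$ the function that equals $f$ in $\Omega$ and zero outside. For $f=1$ it is the oblique projector $\Pi$. We write $P$ for the orthogonal projector with the same image.

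We will count large singular values in place of bounding norms. Let $\cnt(X;t)$ be the number of singular values of $X$ that exceed $t$. Equivalently, it is the least codimension of a subspace on which $\norm{Xx}\le t\norm{x}$.

The gap assumption is replaced by two counting estimates. Let $w\ge1$ and $0<D\le N$. We call a random $N\times N$ matrix $B$ \emph{$(w,D)$-regular along $\Gamma$} if, for all $0<r\le1/w$,
\begin{align}
 \Ex\#\{\text{eigenvalues of $B$ within distance $r$ of $\Gamma$}\}&\le Dwr,
 \label{eq:R1}\\
 \Ex\#\{\text{singular values of $zI-B$ below $r$}\}&\le Dwr
 \quad\text{whenever }\dist(z,\Gamma)\le1/w .
 \label{eq:R2}
\end{align}
Eigenvalues are counted with algebraic multiplicity. Letting $r\to0$ shows that almost surely no eigenvalue lies on $\Gamma$, or at a given point $z$ as in~\eqref{eq:R2}. Condition~\eqref{eq:R2} then reads
\begin{equation}
\label{eq:tail}
 \Ex\cnt(R(z);t)\le Dw/t\qquad(t\ge w).
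\end{equation}
The reader may take $D=N$. A smaller $D$ is appropriate when only a small part of the space matters near $\Gamma$, and our errors are then measured relative to $D$.

Every matrix becomes regular after a small perturbation. Let $G$ be a complex Ginibre matrix, with independent centered entries of variance $1/N$, conditioned on $\norm{G}\le6$. Let $g$ be independent of $G$ and uniform in the unit disk. For $0<\sigma\le1$, define
\begin{equation}
\label{eq:noise}
 E_\sigma=\frac{\sigma}{7}\,(G+gI),\qquad\text{so that }\norm{E_\sigma}\le\sigma .
\end{equation}
If $\Gamma$ consists of $\nu$ segments and circular arcs, then $A+E_\sigma$ is $(42\nu/\sigma,N)$-regular for every $A$. We prove this in Appendix~\ref{app:setup} by standard random matrix arguments. The invariant subspaces of $A+E_\sigma$ are almost invariant for $A$, since $\norm{(I-P)AP}\le\sigma$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
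\section{Resolvent bounds on a large subspace}
\label{sec:shatter}

By~\eqref{eq:tail}, each resolvent $R(z)$ is bounded on a large subspace. The difficulty is that this subspace moves with $z$. We can intersect finitely many of them, but the error of a quadrature rule involves a continuum of points. Nor can we integrate the count, because an integral of rank-one matrices can have full rank.

Analyticity limits how fast the subspace can move. Define
\begin{equation}
\label{eq:Phi}
 \Phi(X)=\sum_i\max\{0,\ln s_i(X)\}=\int_1^\infty\cnt(X;s)\,\frac{\mathrm ds}{s},
\end{equation}
where $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values. If $F(\zeta)=\sum_kF_k\zeta^k$ is a matrix function analytic on the closed unit disk, then
\begin{equation}
\label{eq:cauchy}
 \Phi(F_k)\le\frac{k+1}{2\pi}\int_0^{2\pi}\Phi\bigl(F(\mathrm e^{\mathrm i\theta})\bigr)\,\mathrm d\theta .
\end{equation}
This plays the role of Cauchy's estimate, and the dimension does not appear in it. To prove it, we Fourier transform samples of $F$ into a block circulant matrix. That matrix contains a block triangular submatrix with one copy of $F_k$ for every $k+1$ samples.

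Set $L=w/\eps$. We first discard the eigenvalues within distance $1/(2L)$ of $\Gamma$ by passing to an invariant subspace. By~\eqref{eq:R1}, few dimensions are lost. The restricted resolvent is analytic on $O(\ell L)$ small disks that cover $\Gamma$. We apply~\eqref{eq:cauchy} on each disk and discard the directions in which some Taylor coefficient is too large. What remains is a subspace $\mathcal G$ of expected codimension at most $\eps D$ on which
\begin{equation}
 \norm{R(z)x}=O(\ell L^2)\norm{x}\qquad\text{whenever }\dist(z,\Gamma)\le\frac1{16L}.
\end{equation}
The subspace $\mathcal G$ need not be invariant, and the algorithm never has to find it. The proofs are in Appendix~\ref{app:shatter}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Block preconditioning without a gap}
\label{sec:alg}

On $\mathcal G$, Gaussian quadrature converges exponentially. Thus $f_\Gamma(B)$ is approximated there by $S=\sum_{j=1}^nc_jR(z_j)$, with $n=\tO(\ell L)$ fixed nodes. Write $c_j=c\,p_j\mathrm e^{\mathrm i\theta_j}$, where $c=\sum_j\abs{c_j}$ and $p$ is a probability vector. Define
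\begin{equation}
\label{eq:M}
 M=\sum_{j=1}^n\ket j\!\bra j\otimes\mathrm e^{-\mathrm i\theta_j}(z_jI-B),\qquad
 \ket u=\sum_{j=1}^n\sqrt{p_j}\,\ket j,\qquad
 T=I-\Bigl(1-\frac1{\sqrt n}\Bigr)\ket u\!\bra u\otimes I .
\end{equation}
The matrix $TMT$ is the two-sided preconditioned matrix of~\cite{DS}, written for general weights. It satisfies
\begin{equation}
\label{eq:corner}
 S=\frac cn\,(\bra u\otimes I)\,(TMT)^{-1}\,(\ket u\otimes I).
\end{equation}

In our setting $\norm{(TMT)^{-1}}$ has no dimension-free bound. However, on average at most $\eps D$ singular values of $(TMT)^{-1}$ exceed a threshold of size $\tO(nL)$. We run QSVT inversion as if this threshold were the condition number. The result is wrong only on those few singular vectors. By~\eqref{eq:corner} we obtain a matrix $X$ with
\begin{equation}
\label{eq:oblique}
 \Ex\cnt\bigl(X-f_\Gamma(B);\xi\bigr)\le\eps D,
\end{equation}
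with normalization factor $\tO(\ell L)$ and $\tO(\ell L^2)$ queries. The dependence on $\xi$ is polylogarithmic.

For $f=1$, the guarantee~\eqref{eq:oblique} does not say that $X\psi\approx\Pi\psi$ for a random state $\psi$, because $\Pi$ can be very large on the exceptional directions. It does control the image of $\Pi$. Every nonzero singular value of a projector is at least one. Thresholding the singular values of $X$ therefore recovers $P$ up to $O(\eps D)$ directions, on each of which the error is at most one. This gives $\Ex\norm{\tP-P}_F^2\le\eps D$, and for $D=N$ it takes $\tO(\ell^2L^3)$ queries. Appendix~\ref{app:alg} contains the proofs.

For $\ell=O(1)$ and $D=N$, these powers of $L$ are optimal over the class of regular matrices. The orthogonal projector needs $\Omega(L^3)$ queries. The oblique projector needs normalization factor $\alpha=\Omega(L)$ and $\Omega(L^3/\alpha)$ queries. See Appendix~\ref{app:lower}.

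%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}
\label{sec:app}

In this section $B=A+E_\sigma$, where $A$ is arbitrary with $\norm A\le1$. Precise statements are in Appendix~\ref{app:app}.

\subsection{Measurement in a Schur basis}

The eigenvectors of a non-normal matrix are not orthogonal, so no projective measurement distinguishes them. Schur vectors are the natural substitute. Divide the plane into cells of side at most $\delta$, ordered column by column. There are mutually orthogonal projectors $Q_1,\dots,Q_m$, summing to $I$, with respect to which $B$ is block upper triangular and the $j$th diagonal block carries exactly the eigenvalues in cell $j$. We implement the isometry
\begin{equation}
\label{eq:V}
 V=\sum_{j=1}^m\ket j\otimes Q_j
\end{equation}
with mean squared error $\eps$, using $\tO((\sigma\eps\delta^2)^{-3})$ queries. For a Hermitian matrix, $V$ would be ideal phase estimation. On the maximally mixed state, measuring the first register samples a cell with probability proportional to its number of eigenvalues.

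\subsection{States in an invariant subspace}

Eigenstate preparation in~\cite{LowSu,DS} needs a gap, a conditioning bound and a guiding state. Suppose instead that $\Omega$ contains at least a fraction $p$ of the eigenvalues of $B$. Then we can prepare $P/\tr P$ to trace distance $\eta$ with $\poly(1/\sigma,1/p,1/\eta)$ queries. For example, this gives the maximally mixed state on the decaying modes of $\dot x=Bx$, even when the spectrum straddles the imaginary axis.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}

We have shown that, after a small random perturbation, the invariant subspaces of any matrix can be projected onto with small average error and a number of queries independent of the dimension. Two counting estimates take the place of the gap and the condition number.

Our error bounds for the perturbation~\eqref{eq:noise} are relative to $N$, so they concern the bulk of the spectrum. They say nothing about a single isolated eigenvalue, for which the gapped algorithm of~\cite{DS} remains the right tool. Also, the hard instances that match our exponents are regular but are not of the form $A+E_\sigma$. The best exponents for Gaussian perturbations remain open.

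The circuits touch the system register only through $B$ and $B^\dagger$. Hence $\tP$ is a polynomial in these two matrices, and in exact arithmetic it can be applied to a vector with $\poly(1/\sigma,1/\eps)$ matrix--vector products. This may be of classical interest. For normal matrices, spectral densities can be estimated by matrix--vector products without any perturbation~\cite{MMSUW}.

Finally, the perturbation~\eqref{eq:noise} destroys any structure of $A$, such as the Hamiltonian structure behind a Riccati equation. Our general theorems would apply to any structure-preserving perturbation for which \eqref{eq:R1} and \eqref{eq:R2} can be proved.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Block encodings and regular matrices}
\label{app:setup}

This appendix collects standard tools and proves the regularity claim of Section~\ref{sec:setup}.

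\subsection{Standard tools}

Multiplying $X$ by contractions on either side does not increase $\cnt(X;t)$. Moreover,
\begin{equation}
\label{eq:cnt}
 \cnt(X+Y;s+t)\le\cnt(X;s)+\cnt(Y;t),\qquad
 \cnt(X;t)\le\min\Bigl\{\rank X,\ \frac{\norm X_1}{t},\ \frac{\norm X_F^2}{t^2}\Bigr\},
\end{equation}
where $\norm\cdot_1$ is the trace norm. The first inequality follows by intersecting two subspaces.

\begin{lemma}[Singular value transformations~\cite{GSLW}]
\label{lem:qsvt}
Let a square matrix $Y=\sum_is_i\ket{a_i}\!\bra{b_i}$, written in a full singular value decomposition, be block encoded with normalization factor $\alpha$. Let $0<t<\alpha$ and $0<\eta<1/2$. With $O((\alpha/t)\log(1/\eta))$ queries, one can block encode either of the following with normalization factor one:
\begin{enumerate}
\item $\sum_ih(s_i)\ket{b_i}\!\bra{a_i}$, where $\abs{h(s)-t/(2s)}\le\eta$ for $t\le s\le\alpha$;
\item $H=\sum_ih(s_i)\ket{a_i}\!\bra{a_i}$, or $2H-I$, where $0\le h\le1$, $h\le\eta$ on $[0,t/2]$, and $h\ge1-\eta$ on $[t,\alpha]$.
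\end{enumerate}
The polynomials $h$ do not depend on $Y$, and no promise on its singular values is needed.
\end{lemma}

\begin{lemma}[Hybrid argument~\cite{BBBV}]
\label{lem:hybrid}
Any $Y_0,Y_1$ of norm at most $3/4$ have block encodings, with normalization factor one, such that the unitaries implemented by any $q$-query circuit on the two differ by $O(q\norm{Y_0-Y_1})$.
\end{lemma}

\begin{proof}
Use the dilation $\left[\begin{smallmatrix}Y&\sqrt{I-YY^\dagger}\\ \sqrt{I-Y^\dagger Y}&-Y^\dagger\end{smallmatrix}\right]$. By the power series of the square root, it is Lipschitz on $\norm Y\le3/4$. Now replace the queries one at a time.
\end{proof}

\subsection{Gaussian perturbations}

\begin{proposition}[Regularity after perturbation]
\label{prop:smooth}
If $\Gamma$ consists of at most $\nu$ segments and circular arcs, then $A+E_\sigma$ is $(42\nu/\sigma,N)$-regular along $\Gamma$ for every $N\times N$ matrix $A$.
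\end{proposition}

\begin{proof}
Put $\tau=\sigma/7$. Given $G$, each eigenvalue is uniform in a disk of radius $\tau$. The $r$-neighborhood of a line or circle is swept out by parallel lines or concentric circles, over a parameter range of length at most $2r$. Each of these convex curves meets the disk in length at most $2\pi\tau$. So the eigenvalue lies in the neighborhood with probability at most $4r/\tau=28r/\sigma$. Summing over pieces and eigenvalues proves~\eqref{eq:R1}.

For~\eqref{eq:R2}, first let $G$ be an unconditioned Ginibre matrix. Fix $g$ and write $zI-B=Y=Y_0-\tau G$. Let $Z$ be the number of singular values of $Y$ below $r$, and put $y=Nr/\tau$. We claim that $\Ex Z\le3y$.

Delete $k$ columns of $Y$, with $1\le k<N$, to obtain $Y'$, and let $Z_k$ be the corresponding count for $Y'$. Interlacing gives $Z\le k+Z_k$. The negative second moment identity~\cite{TaoVu} gives
\[
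 Z_k\le r^2\tr\bigl((Y'^\dagger Y')^{-1}\bigr)=r^2\sum_jd_j^{-2},
\]
where $d_j$ is the distance from column $j$ of $Y'$ to the span of its other columns. Given those columns, $d_j$ is the norm of a shifted complex Gaussian vector in dimension $k+1$, with variance $\tau^2/N$ per coordinate. A shift can only increase this norm stochastically, so $\Ex d_j^{-2}\le N/(\tau^2k)$. Hence $\Ex Z_k\le y^2/k$.

If $y\ge1$, take $k=\lceil y\rceil\le2y$ to get $\Ex Z\le3y$; the bound is trivial when $k\ge N$. If $y<1$, use $Z\le\mathbf 1[Z\ge1]+Z_1$, with $Z_1=0$ when $N=1$. The least singular value estimate $\Pr[Z\ge1]\le y^2$ of \cite[Lemma~3.3]{BKMS} then gives $\Ex Z\le2y^2$. This proves the claim.

Finally, $\Ex\norm G\le2\sqrt2$ \cite[proof of Lemma~2.2]{BKMS}, so $\Pr[\norm G\le6]\ge1/2$. Conditioning therefore at most doubles $\Ex Z$, and $6y=42Nr/\sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
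\section{Taylor coefficients of the resolvent}
\label{app:shatter}

This appendix proves the claims of Section~\ref{sec:shatter}.

\subsection{A Cauchy estimate for singular values}

For $k=0$, inequality~\eqref{eq:cauchy} is the familiar subharmonicity of $\Phi$. The general case uses the comparison of Toeplitz and circulant matrices known from proofs of Szeg\H o's limit theorem~\cite{Gray}.

\begin{lemma}[Coefficient inequality]
\label{lem:cauchy}
Let $F(\zeta)=\sum_{k\ge0}F_k\zeta^k$ be a square-matrix-valued function, analytic on a neighborhood of the closed unit disk. Then~\eqref{eq:cauchy} holds for every $k\ge0$.
\end{lemma}

\begin{proof}
We have
\[
 \mathrm e^{\Phi(X)}=\max_{p\ge0}\ s_1(X)\cdots s_p(X)=\max_{U,V}\ \abs{\det(U^\dagger XV)},
\]
where $U,V$ range over isometries with the same number of columns, and the empty determinant is one. It follows that $\Phi$ does not increase on passing to a submatrix. Choosing $U$ and $V$ block diagonal also shows that
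\begin{equation}
\label{eq:super}
 \Phi\begin{bmatrix}X&0\\Y&Z\end{bmatrix}\ge\Phi(X)+\Phi(Z).
\end{equation}

The function $\Phi$ is continuous, and the Taylor series of $F$ converges uniformly on the circle. So we may assume that $F$ is a polynomial of degree at most $d$, where $d\ge k$. Let $b\ge1$, $m=b(k+1)+d$ and $\omega=\mathrm e^{2\pi\mathrm i/m}$. Let $\mathcal C$ be the $m\times m$ block circulant whose $(i,j)$ block is $F_{(i-j)\bmod m}$. The discrete Fourier transform conjugates $\mathcal C$ to $\bigoplus_jF(\omega^j)$.

Consider the first $b(k+1)$ block rows and columns of $\mathcal C$. For $i<j$ in this range, $(i-j)\bmod m\ge d+1$, so the block vanishes. This submatrix is therefore block lower triangular. Group its indices into $b$ consecutive runs of length $k+1$. Each of the $b$ resulting diagonal blocks has $F_k$ in its bottom-left corner. By~\eqref{eq:super} and monotonicity,
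\[
 b\,\Phi(F_k)\le\Phi(\mathcal C)=\sum_{j=0}^{m-1}\Phi\bigl(F(\omega^j)\bigr).
\]
Divide by $m$ and let $b\to\infty$. Then $b/m\to1/(k+1)$, and the Riemann sums converge to the average over the circle.
\end{proof}

\begin{corollary}[Tails of Taylor coefficients]
\label{cor:taylor}
Let $F$ be a random function as in Lemma~\ref{lem:cauchy}. Suppose that $\Ex\cnt(F(\zeta);t)\le Dw/t$ for all $\abs\zeta=1$ and $t\ge w$. Then
\[
 \Ex\cnt(F_k;t)\le\mathrm e\,(k+1)\,Dw/t\qquad(t\ge\mathrm ew).
\]
\end{corollary}

\begin{proof}
Let $t'=t/\mathrm e\ge w$. By~\eqref{eq:Phi}, $\Ex\Phi(F(\zeta)/t')\le\int_{t'}^\infty Dw\,s^{-2}\,\mathrm ds=Dw/t'$. Also $\cnt(F_k;t)\le\Phi(F_k/t')$. Apply Lemma~\ref{lem:cauchy} to $F/t'$ and take expectations.
\end{proof}

\subsection{Shattering on a large subspace}

\begin{theorem}[Dimension-free shattering]
\label{thm:shatter}
Let $B$ be $(w,D)$-regular along $\Gamma$, let $0<\eps\le1$, and put $L=w/\eps$. There is a subspace $\mathcal G$, depending on $B$, with expected codimension at most $\eps D$ and the following property. For every $x\in\mathcal G$, the rational function $z\mapsto R(z)x$ has no pole within distance $1/(2L)$ of $\Gamma$, and
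\begin{equation}
 \norm{R(z)x}\le816\,\ell L^2\norm x\qquad\text{whenever }\dist(z,\Gamma)\le\frac1{16L}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\rho=1/(2L)$, so that $\rho\le1/w$. Let $\mathcal H'$ be the sum of the generalized eigenspaces for the eigenvalues at distance more than $\rho$ from $\Gamma$, and let $B'$ be the restriction of $B$ to $\mathcal H'$. By~\eqref{eq:R1}, the expected codimension of $\mathcal H'$ is at most $\eps D/2$.

Let $m=\lceil8\ell/\rho\rceil\le17\ell L$. Choose $a_1,\dots,a_m\in\Gamma$ so that every point of $\Gamma$ is within $\rho/8$ of one of them. The functions
\[
 F^{(j)}(\zeta)=\bigl((a_j+\rho\zeta)I-B'\bigr)^{-1}=\sum_{k\ge0}F^{(j)}_k\zeta^k
\]
are analytic on a neighborhood of the closed unit disk. For each fixed $\zeta$ on the circle, $F^{(j)}(\zeta)$ is almost surely the restriction of $R(a_j+\rho\zeta)$ to $\mathcal H'$. Restriction does not increase $\cnt$, so~\eqref{eq:tail} gives the hypothesis of Corollary~\ref{cor:taylor}.

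Put $K=24mL\ge\mathrm ew$. For each $j$ and $k$, choose a subspace of $\mathcal H'$, of codimension $\cnt(F_k^{(j)};2^kK)$ in $\mathcal H'$, on which $F^{(j)}_k$ has norm at most $2^kK$. Let $\mathcal G$ be the intersection of all these subspaces. Its expected codimension in $\mathcal H'$ is at most
\[
 m\sum_{k\ge0}\frac{\mathrm e(k+1)Dw}{2^kK}=\frac{4\mathrm e\,mDw}{K}\le\frac{\eps D}2 .
\]

If $\dist(z,\Gamma)\le\rho/8$, then $z=a_j+\rho\zeta$ for some $j$ and some $\abs\zeta\le1/4$. For $x\in\mathcal G$ this gives
\[
 \norm{R(z)x}\le\sum_{k\ge0}2^kK\,4^{-k}\norm x=2K\norm x\le816\,\ell L^2\norm x. \qedhere
\]
\end{proof}

\begin{corollary}[Quadrature through the spectrum]
\label{cor:quad}
In the setting of Theorem~\ref{thm:shatter}, let $0<\xi\le1/2$. Let $f$ be analytic with $\abs f\le1$ within distance $1/L$ of $\Omega$. There are nodes $z_1,\dots,z_n$ within distance $1/w$ of $\Gamma$ and weights $c_1,\dots,c_n$, all independent of $B$, such that
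\[
 \sum_j\abs{c_j}\le\ell\le n=O\bigl(\ell L\log(\ell L/\xi)\bigr),\qquad
 \Ex\cnt\Bigl(f_\Gamma(B)-\sum_jc_jR(z_j);\ \xi\Bigr)\le\eps D .
\]
\end{corollary}

\begin{proof}
Put $\gamma=1/(16L)$ and $\Lambda=816\,\ell L^2$. Cut $\Gamma$ into $\lceil2\ell/\gamma\rceil$ arcs of length at most $\gamma/2$. On the chord of each arc, use the $d$-point Gauss--Legendre rule. This rule is exact for polynomials of degree less than $2d$, and the moduli of its weights sum to the length of the chord. Let $c_j$ be the weight at $z_j$ multiplied by $f(z_j)/(2\pi\mathrm i)$.

Fix a unit vector $x\in\mathcal G$ and an arc with starting point $a$. The function $f(z)R(z)x$ is analytic and bounded by $\Lambda$ on $\abs{z-a}\le\gamma$. Its integrals along the arc and along the chord therefore agree. On the chord, it is within $2\Lambda4^{-d}$ of its Taylor polynomial of degree $2d-1$ at $a$. The quadrature error is thus at most $4\Lambda4^{-d}$ times the length of the chord.

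Summing over arcs and dividing by $2\pi$, the error on $x$ is at most $\ell\Lambda4^{-d}$. Take $d=\lceil\log_4(\ell\Lambda/\xi)\rceil$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the algorithm}
\label{app:alg}

This appendix proves the upper bounds of Section~\ref{sec:alg}.

\subsection{Singular values of the preconditioned inverse}

The next proposition replaces the norm bound on the preconditioned inverse in~\cite{DS}. It combines their splitting into a corner, a row, a column and a remainder with the truncation that Stein and Weiss used to sum weak-$L^1$ functions~\cite{SteinWeiss}.

\begin{proposition}[Preconditioned count]
\label{prop:precond}
Let $M$ and $T$ be as in~\eqref{eq:M}, and suppose that~\eqref{eq:tail} holds at every node. Then for $K\ge nw$,
\begin{equation}
\label{eq:precond}
 \Ex\cnt\bigl((TMT)^{-1};5K\bigr)\le\frac{nDw}{K}\Bigl(6+\ln\frac Kw\Bigr).
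\end{equation}
\end{proposition}

\begin{proof}
The diagonal blocks of $M^{-1}$ are $\mathrm e^{\mathrm i\theta_j}R(z_j)$. Split the singular value decomposition of each block according to the ranges $[0,w]$, $(w,K]$ and $(K,\infty)$. This gives $M^{-1}=Z_{\mathrm{lo}}+Z+Z_{\mathrm{hi}}$, with $Z=\bigoplus_jZ_j$.

Since $\norm{T^{-1}}=\sqrt n$, we have $\norm{T^{-1}Z_{\mathrm{lo}}T^{-1}}\le nw\le K$. By~\eqref{eq:tail}, the expected rank of $T^{-1}Z_{\mathrm{hi}}T^{-1}$ is at most $nDw/K$. For the middle range, integrating~\eqref{eq:tail} gives
\[
 \Ex\norm{Z_j}_F^2\le Dw^2+\int_w^K2s\,\frac{Dw}s\,\mathrm ds\le2DwK,\qquad
 \Ex\norm{Z_j}_1\le Dw+\int_w^K\frac{Dw}s\,\mathrm ds=Dw\Bigl(1+\ln\frac Kw\Bigr).
\]
Let $U=\ket u\!\bra u\otimes I$ and $\beta=\sqrt n-1$. Then $T^{-1}=I+\beta U$, so
\[
 T^{-1}ZT^{-1}=Z+\beta\,ZU+\beta\,UZ+\beta^2\,UZU .
\]
Here $\norm Z\le K$, while
\[
 \norm{ZU}_F^2=\norm{UZ}_F^2=\sum_jp_j\norm{Z_j}_F^2,\qquad
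 \norm{UZU}_1\le\sum_jp_j\norm{Z_j}_1 .
\]
By~\eqref{eq:cnt}, the expected counts of the four terms at threshold $K$ are at most $nDw/K$ times $0$, $2$, $2$ and $1+\ln(K/w)$, respectively. Add the low part at threshold $K$ and the high part at threshold zero, and use the subadditivity in~\eqref{eq:cnt}.
\end{proof}

\subsection{Oblique and orthogonal projectors}

\begin{theorem}[Oblique eigenprojection of a regular matrix]
\label{thm:oblique}
Let $B$ be $(w,D)$-regular along $\Gamma$ and block encoded with normalization factor two. Let $0<\eps\le1$, $0<\xi\le1/2$ and $L=w/\eps$. Let $f$ be analytic with $\abs f\le1$ within distance $1/L$ of $\Omega$. A circuit independent of $B$ block encodes a matrix $X$ satisfying~\eqref{eq:oblique}, with normalization factor
\[
 \alpha=O\bigl(\ell L\log(\ell L/\xi)\bigr),\qquad\text{using }\ O\bigl(\ell L^2\log^3(\ell L/\xi)\bigr)\ \text{ queries}.
\]
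\end{theorem}

\begin{proof}
After halving the parameters, it suffices to prove~\eqref{eq:oblique} with $2\xi$ and $2\eps$. Take the nodes and weights of Corollary~\ref{cor:quad}. If all weights vanish, take $X=0$. Otherwise, form $TMT$ as in~\eqref{eq:M}. Since $\abs{z_j}\le5$ and $T$ is a known contraction, one query block encodes $TMT$ with normalization factor seven.

Let $K=CnL\ln(2n/\eps)$. For a large absolute constant $C$, we have $K\ge nw$, and the right-hand side of~\eqref{eq:precond} is at most $\eps D$. Apply Lemma~\ref{lem:qsvt}(1) to $TMT$, with $t=1/(5K)$ and $\eta=\xi/(10K)$. Let $Y$ be $10K$ times the encoded matrix.

The matrices $Y$ and $(TMT)^{-1}$ are diagonal in the same pair of orthonormal bases. Their diagonal entries differ by at most $\xi$, except where the entry of $(TMT)^{-1}$ exceeds $5K$. Hence $\Ex\cnt(Y-(TMT)^{-1};\xi)\le\eps D$.

Set $X=(c/n)(\bra u\otimes I)Y(\ket u\otimes I)$. Since $c\le n$, identity~\eqref{eq:corner} gives $\Ex\cnt(X-S;\xi)\le\eps D$. Combining this with Corollary~\ref{cor:quad} proves the error bound. The normalization factor is $10cK/n=O(\ell L\log(2n/\eps))$, and the number of queries is $O(K\log(K/\xi))$. Substitute the bound on $n$ and use $1/\eps\le L$.
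\end{proof}

\begin{theorem}[Orthogonal eigenprojection of a regular matrix]
\label{thm:orth}
Let $B$, $\eps$ and $L$ be as in Theorem~\ref{thm:oblique}. A circuit independent of $B$ block encodes a matrix $0\le\tP\le I$, or $2\tP-I$, with normalization factor one, such that
\[
 \Ex\norm{\tP-P}_F^2\le\eps D,\qquad\text{using }\ O\bigl(\ell^2L^3\log^5(2\ell LN/D)\bigr)\ \text{ queries}.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:oblique} with $f=1$, with $\eps/6$ in place of $\eps$, and with $\xi=\eps D/(10N)$. We may assume $\alpha\ge1$. Apply Lemma~\ref{lem:qsvt}(2) to $X$ with $t=2/3$ and $\eta=\xi$, and call the result $\tP$. This uses the block encoding of $X$ a total of $O(\alpha\log(1/\xi))$ times, which gives the query count.

Let $k=\cnt(X-\Pi;\xi)$. The choice of $h$ gives $\tP\le\xi I+9XX^\dagger$. Since $\Pi^\dagger$ vanishes on $\ker P$, we have $\norm{X^\dagger y}\le\xi\norm y$ on a subspace of codimension at most $k$ in $\ker P$. As $9\xi\le1$, it follows that
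\[
 \tr\bigl((I-P)\tP\bigr)\le k+2\xi N .
\]
Similarly, $\Pi$ is the identity on the image of $P$. So $\norm{Xx}\ge(1-\xi)\norm x$ on a subspace of dimension at least $\tr P-k$. At least that many singular values of $X$ exceed $2/3$, and therefore
\[
 \tr\tP\ge\tr P-k-\xi N .
\]
Using $\tP^2\le\tP$, we conclude that
\[
 \norm{\tP-P}_F^2\le2\tr\bigl((I-P)\tP\bigr)+\tr P-\tr\tP\le3k+5\xi N .
\]
The expectation of the right-hand side is at most $\eps D$.
\end{proof}

\begin{corollary}[Eigenprojection of an arbitrary matrix after perturbation]
\label{cor:main}
Let $A$ be any $N\times N$ matrix, block encoded with normalization factor one. Let $\Gamma$ consist of $O(1)$ segments and circular arcs. Let $0<\sigma,\eps\le1$ and $0<\xi\le1/2$, and let $\Pi$ and $P$ be the projectors of $B=A+E_\sigma$.
\begin{enumerate}
\item One can block encode $X$ with $\Ex\cnt(X-\Pi;\xi)\le\eps N$, with normalization factor $\tO((\sigma\eps)^{-1})$, using $\tO((\sigma\eps)^{-2})$ queries to $A$.
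\item One can block encode $\tP$ with $\Ex\norm{\tP-P}_F^2\le\eps N$, with normalization factor one, using $\tO((\sigma\eps)^{-3})$ queries to $A$.
\end{enumerate}
The hidden factors are polylogarithmic in $1/(\sigma\eps\xi)$ in the first case and in $1/(\sigma\eps)$ in the second.
\end{corollary}

\begin{proof}
The algorithm samples $E_\sigma$ itself, so a linear combination block encodes $B/2$ with one query to $A$. We have $\ell=O(1)$, and Proposition~\ref{prop:smooth} gives $w=O(1/\sigma)$ and $D=N$. Apply Theorems~\ref{thm:oblique} and~\ref{thm:orth}.
\end{proof}

\subsection{Gate complexity}

Let $N$ be a power of two. We count arbitrary two-qubit gates, and we assume that the input block encoding has $\poly(\log N)$ ancillas. Apart from the block encoding of $G$, the circuit of Corollary~\ref{cor:main}(2) has $\poly(\log N,1/\sigma,1/\eps)$ gates.

Write $G=U\Sigma W$, where $\Sigma$ holds the sorted singular values and $U,W$ are Haar unitaries, all three independent. Block encode $G/6$ by placing a controlled rotation for $\Sigma/6$ between $W$ and $U$.

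\begin{lemma}[Pseudorandom perturbation]
\label{lem:design}
For $k\ge1$ and $0<\eta<1$, there is a random matrix $\widehat G$, with $\norm{\widehat G}\le6$, such that $\widehat G/6$ has an efficiently samplable block encoding with $\poly(k,\log N,1/\eta)$ gates and the following property. Consider any circuit that calls the block encoding of $G/6$ at most $k$ times and is otherwise independent of $G$. Substituting $\widehat G$ for $G$ changes its average output state by at most $\eta$ in trace norm.
\end{lemma}

\begin{proof}
If $N\le\poly(k/\eta)$, sample $G$ and compile it directly. Otherwise we use two known facts.

First, there is an absolute constant $a>0$ such that, except with probability $O(N^{-a})$, the empirical distribution of the singular values of $G$ is within Kolmogorov distance $O(N^{-a})$ of the quarter-circle law \cite[Chapter~8]{BaiSilverstein}, and $\norm G\le2+O(N^{-a})$~\cite{HT}. The quantile function of that law is H\"older continuous. After decreasing $a$, every entry of $\Sigma$ is therefore within $O(N^{-a})$ of the corresponding quantile. Replace $\Sigma$ by these quantiles, computed reversibly to $O(\log N)$ bits. The output changes by $O(kN^{-a})\le\eta/2$.

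Second, local random circuits with $\poly(k,\log N,\log(1/\eta'))$ gates reproduce, to error $\eta'$, the Haar average of every monomial that has equal degrees at most $k$ in the entries of $U$ and of $\overline U$~\cite{BHH}. After multiplication by a uniformly random phase, monomials of unequal degrees average to zero, as they do under Haar measure. Expanding each call in matrix units writes the output state as a sum of $N^{O(k)}$ terms. Each term is an operator of trace norm at most one, multiplied by a monomial of degree at most $k$ in each of $U,\overline U,W,\overline W$. Replace $U$ and $W$ by independent random circuits with $\eta'=\eta N^{-Ck}$, for a large constant $C$.
\end{proof}

The lemma alone says nothing about the exact invariant subspaces of the pseudorandom matrix. To control them, we add a much smaller Gaussian perturbation that appears only in the analysis.

\begin{theorem}[Polynomial-size circuits]
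\label{thm:gates}
In the setting of Corollary~\ref{cor:main}, let $\sigma\le1/4$. There are a random matrix $\widehat E$ with $\norm{\widehat E}\le\sigma$ and a number $0<\sigma'\le\sigma$, both independent of $A$, with the following property. Put $\widehat B=A+\widehat E+E'$, where $E'$ is an independent copy of $E_{\sigma'}$. An efficiently samplable circuit, which depends on $\widehat E$ but not on $E'$, block encodes $\tP$ with
\[
 \Ex\norm{\tP-P(\widehat B)}_F^2\le\eps N .
\]
It uses $\tO((\sigma\eps)^{-3})$ queries to $A$ and $\poly(\log N,1/\sigma,1/\eps)$ other gates.
\end{theorem}

\begin{proof}
Write $\norm Y_*=(\Ex\norm Y_F^2/N)^{1/2}$. Let $\tP_1(\cdot)$ be the output of Theorem~\ref{thm:orth} for $w=42\nu/\sigma$ and $D=N$, and let $q_1$ be its query count. This output depends only on the encoded matrix. By Lemma~\ref{lem:hybrid}, we can choose $\sigma'=\Theta(\sigma\sqrt\eps/q_1)$ so that adding $E'$ to the input changes $\tP_1$ by at most $\sqrt\eps$ in operator norm. Let $\tP_2(\cdot)$ and $q_2$ be the output and query count for $w=42\nu/\sigma'$. Define $\widehat E$ by~\eqref{eq:noise}, using the matrix $\widehat G$ of Lemma~\ref{lem:design} with $k=q_1+q_2$ and $\eta=\eps/2$.

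The matrix $B=A+E_\sigma+E'$ is regular for both values of $w$, by Proposition~\ref{prop:smooth} applied conditionally on either perturbation. So $\tP_1(B)$ and $\tP_2(B)$ both approximate $P(B)$, and $\norm{\tP_1(B)-\tP_2(B)}_*^2\le4\eps$.

One quarter of this quantity is the average success probability of a block encoding of $(\tP_1-\tP_2)/2$ on the maximally mixed state. Lemma~\ref{lem:design} therefore gives $\norm{\tP_1(\widehat B)-\tP_2(\widehat B)}_*^2\le6\eps$. Moreover, $\widehat B$ is regular for the larger value of $w$ because of $E'$, so $\norm{\tP_2(\widehat B)-P(\widehat B)}_*^2\le\eps$.

By the triangle inequality, $\norm{\tP_1(A+\widehat E)-P(\widehat B)}_*\le5\sqrt\eps$. Run the circuit for $\tP_1(A+\widehat E)$, with $\eps/25$ in place of $\eps$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower bounds}
\label{app:lower}

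This appendix proves the lower bounds of Sections~\ref{sec:intro} and~\ref{sec:alg}. An algorithm must work for every block encoding of its input, so we may use those of Lemma~\ref{lem:hybrid}. The output $\tP$ always has normalization factor one.

\subsection{Optimality for regular matrices}

The construction uses the fact that two Jordan blocks can be much less separated than their eigenvalues are~\cite{Varah}.

\begin{theorem}[Optimal exponents]
\label{thm:optimal}
Let $\Gamma$ bound the rectangle $[-3,0]\times[-3,3]$. Let $w\ge2$, let $\eps$ be below a small absolute constant, and let $N\ge1/\eps$. Put $L=w/\eps$. There is a $(w,N)$-regular matrix $B$, with $\norm B\le3/2$, for which the following hold.
\begin{enumerate}
\item Achieving $\Ex\norm{\tP-P}_F^2\le\eps N$ requires $\Omega(L^3)$ queries.
\item Achieving $\Ex\cnt(X-\Pi;1/4)\le\eps N$ requires normalization factor $\alpha=\Omega(L)$ and $\Omega(L^3/\alpha)$ queries.
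\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma=C/L$, where $C$ is a large constant. For small $\eps$ we have $\gamma\le1/10$. Define
\[
 J_\pm=\begin{bmatrix}\pm\gamma&1\\0&\pm\gamma\end{bmatrix},\qquad
 Z=\begin{bmatrix}\gamma&1\\-2\gamma^2&-\gamma\end{bmatrix},\qquad
 W=\begin{bmatrix}I&0\\Z&I\end{bmatrix},\qquad
 H'=\begin{bmatrix}-\gamma&1\\0&\gamma\end{bmatrix}.
\]
Put $H_0=J_-\oplus J_+$ and $H_1=WH_0W^{-1}$. The only nonzero block of $H_1-H_0$ is
\[
 ZJ_--J_+Z=\begin{bmatrix}0&0\\4\gamma^3&0\end{bmatrix}.
\]
Let $b$ be a uniform bit, let $\zeta$ be uniform in $[-\gamma/2,\gamma/2]\times[-1/4,1/4]$, and let $k=\lceil100\eps N\rceil$. Take
\[
 B=B_b=\bigl((H_b\oplus H')+\zeta I\bigr)^{\oplus k}\oplus I_{N-6k}.
\]

We check regularity. The identity block contributes to neither count. The other $6k$ eigenvalues are at distance at least $\gamma/2$ from $\Gamma$, so the count in~\eqref{eq:R1} is at most $12kr/\gamma$. For $z$ near $\Gamma$, the resolvent of $(H_b\oplus H')+\zeta I$ has norm $O(d^{-2})$, where $d=\min_\pm\abs{z-\zeta\mp\gamma}$. A singular value below $r$ thus requires $d=O(\sqrt r)$, which has probability $O(r/\gamma)$. Both expected counts are $O(kr/\gamma)=O(Nwr/C)$, so $B$ is regular for large $C$.

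The oblique projectors of $H_0$ and $H_1$ differ by the block $Z$, and $\norm Z\ge1$. Their images are the graphs of $0$ and of $Z$, so the orthogonal projectors differ in norm by at least $1/\sqrt2$. Hence, for each $\zeta$, the matrix $\Pi(B_0)-\Pi(B_1)$ has $k$ singular values at least $1$, and $P(B_0)-P(B_1)$ has $k$ singular values at least $1/\sqrt2$.

By Lemma~\ref{lem:hybrid}, the outputs of a $q$-query circuit on $B_0$ and $B_1$ differ by $O(\alpha q\gamma^3)$, with $\alpha=1$ in part~1. Suppose that this difference is at most $1/5$. In part~1, the two error matrices then differ by a matrix with $k$ singular values at least $1/2$. Their mean squared Frobenius norm is therefore at least $k/16>\eps N$. In part~2, they differ by a matrix with $k$ singular values at least $4/5$. By~\eqref{eq:cnt}, their mean count at threshold $1/4$ is at least $k/2>\eps N$. So $\alpha q=\Omega(\gamma^{-3})$ is necessary in both parts.

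Finally, the oblique projector of $H'$ has norm at least $1/(2\gamma)$. If $\alpha<1/(2\gamma)-1$, then $\cnt(X-\Pi;1/4)\ge k>\eps N$.
\end{proof}

\subsection{Necessity of perturbing and averaging}

Both examples use the nilpotent shift. Reducing its perturbed eigenvalues to the zeros of a scalar function is a standard technique; see~\cite{DaviesHager}.

\begin{theorem}[Both relaxations are needed]
\label{thm:necessary}
Let $\Gamma$ be the circle $\abs z=1/4$, and let $e_1,\dots,e_N$ be the standard basis.
\begin{enumerate}
\item Achieving $\norm{\tP-P(A)}_F^2\le N/9$ for all contractions $A$ with no eigenvalue on $\Gamma$ requires $\Omega((4/3)^N)$ queries.
\item Let $\sigma\le1/100$ and let $N$ be large. Achieving $\Ex\norm{(\tP-P(A+E_\sigma))e_1}\le1/4$ for all contractions $A$ requires $\Omega(\sqrt N)$ queries to $A$, even if the circuit depends arbitrarily on $E_\sigma$.
\end{enumerate}
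\end{theorem}

\begin{proof}
Let $Je_1=0$ and $Je_{j+1}=e_j$. For part~1, the matrix $J/2$ has $P=I$. All eigenvalues of $(J+(3/4)^Ne_Ne_1^\dagger)/2$ have modulus $3/8$, so this matrix has $P=0$. The two outputs must differ in norm by at least $1/3$. Apply Lemma~\ref{lem:hybrid}.

For part~2, let $\mu=C/\sqrt N$ for a large constant $C$, and let $A_b=(J+\mu e_Ne_{1+b}^\dagger)/2$ for $b\in\{0,1\}$. Let $U=J+e_Ne_1^\dagger$ be the cyclic shift, and put $E_0=2\sigma G/7$, so that $\norm{E_0}\le0.02$. Up to a scalar shift of modulus less than $0.01$, the matrix $2(A_b+E_\sigma)$ equals
\[
 H_b=U+E_0-e_N(e_1-\mu e_{1+b})^\dagger .
\]
For $\abs z\le0.7$, define
\[
 v(z)=(U+E_0-zI)^{-1}e_N,\qquad \phi_b(z)=1-(e_1-\mu e_{1+b})^\dagger v(z).
\]
The eigenvalues of $H_b$ in this disk are the zeros of $\phi_b$, with eigenvectors $v(z)$.

When $E_0=0$, the $j$th entry of $v(z)$ is $z^{j-1}/(1-z^N)$. Let $\Delta_j(z)$ be the deviation from this value, for $j=1,2$. The law of $G$ is invariant under multiplication by a phase, so the Neumann series in $E_0$ gives $\Ex\Delta_j(z)=0$. On the convex set $\norm G\le6$, the function $\Delta_j(z)$ is $O(1)$-Lipschitz in $G$ for the Frobenius norm. Conditioning a Gaussian on a convex set preserves its Poincar\'e inequality~\cite{BL}, so $\Ex\abs{\Delta_j(z)}^2=O(1/N)$.

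Now apply Cauchy's formula on $\abs z=0.7$ and Markov's inequality. For large $C$, with probability at least $0.99$, both $\abs{\Delta_1}$ and $\abs{\Delta_2}$ are at most $\mu/100$ throughout $\abs z\le0.6$. For large $N$ this implies
\[
 \abs{\phi_b(z)-\mu z^b}\le\mu/20\qquad(\abs z\le0.6).
\]
On this event $\phi_0$ has no zero in $\abs z\le0.6$, so $P(A_0+E_\sigma)=0$. By Rouch\'e's theorem, $\phi_1$ has a zero $z_0$ with $\abs{z_0}<0.1$. Since $Ue_1=e_N$, we have $\norm{v(z_0)-e_1}\le0.12/0.88<0.14$. Hence $\norm{P(A_1+E_\sigma)e_1}\ge0.99$.

The outputs on $A_0$ and $A_1$ must therefore differ by at least $0.98-1/2$ in expectation. Lemma~\ref{lem:hybrid} gives $q=\Omega(1/\mu)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the applications}
\label{app:app}

This appendix proves the claims of Section~\ref{sec:app}. As there, $B=A+E_\sigma$ with $\norm A\le1$.

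\subsection{Schur measurement}

Let $0<\delta\le1$. Divide $[-3,3]^2$ into $m=2^h=O(\delta^{-2})$ equal squares of side at most $\delta$. Order them column by column, from bottom to top within each column. The first $j$ squares form a polygon with at most six sides. Let $P_j$ be the orthogonal projector of $B$ for this polygon, with $P_0=0$ and $P_m=I$. These projectors are nested and their images are invariant. So $Q_j=P_j-P_{j-1}$ are the Schur blocks in~\eqref{eq:V}.

\begin{corollary}[Schur measurement]
\label{cor:schur}
With $\tO((\sigma\eps\delta^2)^{-3})$ queries to $A$, one can block encode a matrix $\widetilde V$, with normalization factor one, such that $\Ex\norm{\widetilde V-V}_F^2\le\eps N$.
\end{corollary}

\begin{proof}
We find $j$ by binary search in $h$ rounds. In each round, the bits found so far determine a range of cells, and we let $i$ be the last cell in the first half of that range. Controlled on those bits, apply the isometry $\ket0\otimes P_i+\ket1\otimes(I-P_i)$. Since the projectors are nested, the product of the $h$ rounds is $V$.

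Replace each $P_i$ by the matrix $\tP_i$ of Corollary~\ref{cor:main}(2), with error parameter $\eps'=\eps/(16m)$. A Hadamard test on $2\tP_i-I$ block encodes the modified round with normalization factor one. After padding, the circuits for different $i$ differ only in their input-independent gates, so within a round they share their queries.

Round $l$ involves $2^{l-1}$ projectors. Its expected squared Frobenius error is therefore at most $2^l\eps'N$. All rounds are contractions, so telescoping gives
\[
 \bigl(\Ex\norm{\widetilde V-V}_F^2\bigr)^{1/2}\le\sum_{l=1}^h\sqrt{2^l\eps'N}\le4\sqrt{m\eps'N}=\sqrt{\eps N}. \qedhere
\]
\end{proof}

\subsection{State preparation}

\begin{corollary}[States in an invariant subspace]
\label{cor:state}
Let $\Gamma$ consist of $O(1)$ segments and circular arcs, and let $0<p,\eta\le1$. There is a circuit with $\tO(\sigma^{-3}p^{-7/2}\eta^{-6})$ queries to $A$ for which the following holds with probability at least $0.99$ over $E_\sigma$. If $\Omega$ contains at least $pN$ eigenvalues of $B$, then the circuit signals success with constant probability, and on success its output is within trace distance $\eta$ of $P/\tr P$.
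\end{corollary}

\begin{proof}
Use Corollary~\ref{cor:main}(2) with $\eps=p\eta^2/400$. By Markov's inequality, $\norm{\tP-P}_F\le\eta\sqrt{pN}/2$ with probability at least $0.99$. Apply $\tP$ to half of a maximally entangled state. If $\norm P_F^2\ge pN$, the success amplitude is at least $\sqrt p/2$. The normalized state is within $2\norm{\tP-P}_F/\norm P_F\le\eta$ of a purification of $P/\tr P$. Fixed-point amplitude amplification~\cite{GSLW} takes $O(p^{-1/2})$ rounds.
\end{proof}

The matrix $\widehat E$ and the number $\sigma'$ in Theorem~\ref{thm:gates} can be chosen to depend on $\Gamma$ only through a bound on its number of pieces. One choice therefore serves all the polygons above. For $\sigma\le1/4$, both corollaries then hold with $\widehat B$ in place of $B$, and with a gate count polynomial in $\log N$ and the stated query count.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
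\end{document}
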